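# The Resolution of Self-normalized Change-Point Segmentation in High-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhu, Volgushev and Shao proposed locating mean changes in high-dimensional data by wild binary segmentation with a self-normalized U-statistic (WBS-SN), and left its theory open. We determine what the method can resolve. Let $\kappa$ be the squared size of a jump divided by the Frobenius norm of the covariance matrix. Up to logarithmic factors, the smallest spacing at which WBS-SN can be made consistent is $n^{5/7}\kappa^{-2/7}$, in every dimension and for every covariance matrix. Below this spacing, four changes defeat every threshold and every number of random intervals. For a single change we derive the limit law of the self-normalized estimator. Its error has exact order $(n/\kappa)^{1/2}$, and the limit has an atom of mass $1/4$.

We then show that these losses come from maximizing the statistic. Selecting the shortest significant intervals instead recovers any number of changes of any sizes, under a signal condition within logarithmic factors of the minimax one. This holds for nonlinear mixing time series with arbitrary cross-sectional dependence. The main tool is a lower bound for the self-normalizer that is uniform over intervals down to polylogarithmic length.

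## 1. Introduction

Consider observations $Y_t=\mu_t+X_t\in\mathbb R^p$, $t=1,\dots,n$, where the errors have mean zero and covariance matrix $\Sigma\ne0$, and

$$\mu_1=\dots=\mu_{k_1}\neq\mu_{k_1+1}=\dots=\mu_{k_K}\neq\mu_{k_K+1}=\dots=\mu_n .$$

The aim is to estimate $K$ and $k_1,\dots,k_K$. Put $k_0=0$ and $k_{K+1}=n$. The difficulty of finding the $j$th change is described by

$$\kappa_j=\frac{\|\mu_{k_j+1}-\mu_{k_j}\|^2}{\|\Sigma\|_F},\qquad \Delta_j=\min(k_j-k_{j-1},\,k_{j+1}-k_j).$$

No method can detect all changes for which $\Delta_j\kappa_j$ is a small constant, even in Gaussian noise with known covariance [Liu, Gao and Samworth (2021)]. Optimal segmentation under independent noise of known level is treated by Wang, Yu and Rinaldo (2020) and Pilliat, Carpentier and Verzelen (2023). See Maeng, Wang and Fryzlewicz (2026) for more recent work.

The noise level is hard to estimate when the data are dependent and the changes are unknown. Self-normalization (SN) avoids this step [Shao and Zhang (2010)]. Wang, Zhu, Volgushev and Shao (2022), hereafter WZVS, applied it to the U-statistic of Chen and Qin (2010). They combined the resulting test with the wild binary segmentation of Fryzlewicz (2014), and listed a theory for this WBS-SN algorithm as an open problem.

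The related results known to us concern changes whose spacing is proportional to $n$. For one change, Zhang, Wang and Shao (2022) bound the error of the SN estimator by $n(n\kappa)^{-1/4+\epsilon}$. Zhao, Jiang and Shao (2022) and Zhang, Zhu and Shao (2025) prove consistency of segmentation with other SN statistics when $K$ is fixed. Heinrichs and Mies (2026) allow $K$ to grow in a testing problem. The obstacle to treating shorter spacings is the random denominator. An invariance principle controls it on intervals of length proportional to $n$, whereas segmentation requires control on polynomially many short intervals at once.

This paper supplies that control and obtains three results.

1. The SN estimator of a single change has error of exact order $(n/\kappa)^{1/2}$, with an explicit limit law (Theorem 3.2).
2. The resolution of WBS-SN is $n^{5/7}\kappa^{-2/7}$, up to logarithmic factors. We prove consistency above this spacing and failure below it (Theorem 3.5).
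3. The same statistic supports nearly optimal segmentation if the shortest significant intervals are selected (Theorem 4.2). For jumps with $\kappa\asymp1$, the required spacing falls from $n^{5/7}$ to a power of $\log n$.

Section 2 defines the statistic and the algorithm. Section 3 treats independent data, Section 4 treats time series, and Section 5 concludes. All proofs are in the supplement that follows.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Intervals $(s,e]$ consist of integers, and $(s,e]$ *contains the change* $k$ if $s<k<e$. Throughout, $\lambda=\log n$, and all parameters may depend on $n$.

## 2. Self-normalized statistics and wild binary segmentation

### 2.1. The statistic

Let $\tau\ge0$ be an integer trimming parameter, with $\tau=0$ for independent data. For $s<b<e$ define

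$$D(s,b,e)=\sum_{\substack{i,i'\in(s,b]\\|i-i'|>\tau}}\ \sum_{\substack{j,j'\in(b+\tau,e]\\|j-j'|>\tau}}(Y_i-Y_j)^T(Y_{i'}-Y_{j'}),\qquad R(s,e)=\sum_{s<t<e}D(s,t,e)^2 .$$

The statistic of WZVS, computed on the subsample $(s,e]$, is

$$Q(s,b,e)=\frac{(e-s)\,D(s,b,e)^2}{R(s,b)+R(b,e)},\qquad Q(s,e)=\max_{s+3\tau+4\le b\le e-3\tau-4}Q(s,b,e).$$

We use the convention $0/0=0$ and break ties arbitrarily.

### 2.2. The WBS-SN algorithm

Draw $M$ intervals independently and uniformly from the subintervals of $(0,n]$ of length at least $L_0$. Fix a threshold $\xi$ and start with the segment $(0,n]$.

In the current segment, maximize $Q(s,b,e)$ over the drawn intervals that it contains and over $b$. If the maximum exceeds $\xi$, report $b$, split the segment at $b$, and continue on both parts. Otherwise stop. Denote the reported points by $\hat k_1<\dots<\hat k_{\hat K}$.

This is Algorithm 1 of WZVS. One line of that algorithm prints $D$ in place of $D^2$. We use $D^2$, as in their test statistic and their Algorithm 2.

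## 3. Theoretical properties for independent data

In this section $\tau=0$.

### 3.1. Estimation of a single change point

We begin under the conditions used by WZVS.

**Assumption 3.1.** The $X_t$ are i.i.d., $\|\Sigma\|_{op}=o(\|\Sigma\|_F)$, and, for a constant $C$ and $h=2,\dots,6$,

$$\sum_{l_1,\dots,l_h=1}^p\operatorname{cum}^2(X_{1,l_1},\dots,X_{1,l_h})\le C\|\Sigma\|_F^h .$$

**Theorem 3.2.** *Let Assumption 3.1 hold. Suppose there is one change, at $k=\lfloor\theta n\rfloor$ with $\theta\in(0,1)$ fixed, and that its size satisfies $n\kappa\to\infty$ and $\kappa/n\to0$. Let $\hat k$ maximize $Q(0,b,n)$, and let $Z_1,Z_2$ be independent standard normal variables. Then*

$$18^{1/4}\sqrt{\frac{\kappa}{n}}\;(\hat k-k)\ \xrightarrow{\mathcal D}\ \begin{cases}\sqrt{\theta Z_1},&\theta^{7/2}Z_1>\max\{0,(1-\theta)^{7/2}Z_2\},\\[2pt]-\sqrt{(1-\theta)Z_2},&(1-\theta)^{7/2}Z_2>\max\{0,\theta^{7/2}Z_1\},\\[2pt]0,&\text{otherwise.}\end{cases}$$

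For fixed $\kappa$, the error therefore grows like $\sqrt n$ with limiting probability $3/4$. By comparison, the unnormalized estimator of Wang and Shao (2023) has error of order $1/(n\kappa^2)$ under their conditions. The SN estimator is driven by its denominator. A split placed slightly beyond the change introduces a drift, and this drift can cancel part of the noise in $R$.

### 3.2. Estimation of multiple change points

For uniform control over short intervals we use a different moment condition.

**Assumption 3.3.** Let $X'$ be an independent copy of $X_1$. There is a constant $A\ge1$ such that, for all $q\ge2$ and $v\in\mathbb R^p$,

$$\|X_1^TX'\|_q\le Aq^A\|\Sigma\|_F,\qquad \|v^TX_1\|_q\le Aq^A\|v\|\,\|\Sigma\|_F^{1/2}.$$

**Remark 3.4 (Discussion of the assumption).** The condition holds if $X_1$ is any linear image of a vector of independent standardized variables with uniformly subexponential tails. It places no restriction on $p$ or on the spectrum of $\Sigma$. In particular, it covers $p=1$ and the compound symmetric model, both of which violate Assumption 3.1.

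Let $\mathcal M(\Delta,\kappa)$ be the class of means with $k_{j+1}-k_j\ge\Delta$ for $0\le j\le K$ and $\kappa\le\kappa_j\le4\kappa$ for $1\le j\le K$. Here $\Delta\le n$ is an integer. Define

$$\Delta^\circ=n^{5/7}\kappa^{-2/7}.$$

Let $\alpha_n$ be the probability that WBS-SN reports any point when it is run on the errors $X_1,\dots,X_n$.

**Theorem 3.5.** *Let the $X_t$ be i.i.d. and satisfy Assumption 3.3, and let $\kappa\le\sqrt n$. There is $C_0=C_0(A)$ for which the following statements hold.*

*(a) Suppose that*

$$\Delta\ge\lambda^{C_0}\Delta^\circ,\qquad C_0\lambda\le L_0\le\Delta/2,\qquad M\ge C_0\lambda(n/\Delta)^2,\qquad \xi\le\lambda^{-C_0}(\Delta\kappa)^2 .$$

*Let $\mathcal A$ be the event that $\hat K=K$ and $\max_j|\hat k_j-k_j|\le\lambda^{C_0}\sqrt{n/\kappa}$. If $\xi\ge\lambda^{C_0}n\kappa$, then $P(\mathcal A)\to1$ uniformly over $\mathcal M(\Delta,\kappa)$. For smaller $\xi$,*

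$$P(\mathcal A^c)\le\alpha_n+KM\lambda^{C_0}(n\kappa)^{-1/2}+o(1).\tag{3.1}$$

*(b) Suppose that $\Delta\le\lambda^{-C_0}\Delta^\circ$ and $\kappa\ge n^{\epsilon-1}$ for a fixed $\epsilon>0$. Then $\mathcal M(\Delta,\kappa)$ contains a mean with four changes on which WBS-SN fails for every $M\ge1$, every $\xi$ and every $L_0\in[C_0\lambda,n/2]$. More precisely, with probability tending to one, the algorithm either reports nothing or reports a point farther than $\Delta/4$ from every change.*

Under the spacing condition in (a), the range of thresholds giving $P(\mathcal A)\to1$ is nonempty and the error bound is $o(\Delta)$.

**Remark 3.6 (Origin of the exponent).** An interval that isolates one change in a cluster with spacing $\Delta$ gives $Q$ of order $(\Delta\kappa)^2$. On a long interval the whole cluster resembles a single change. Suppose the departures from that single change cancel on each side of some point $b$. They then affect only $O(\Delta)$ terms of the normalizer, and $Q(s,b,e)$ is of order $(n/\Delta)^5$. The point $b$ need not be near a change. The two orders coincide at $\Delta=\Delta^\circ$, and the proof of (a) shows that no configuration is worse.

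**Remark 3.7 (The calibrated threshold).** WZVS take $\xi$ to be the 95% quantile of the maximal statistic for Gaussian reference data. Lemmas S.1 and S.2 bound this quantile by a power of $\lambda$, so (3.1) applies. For example, take $\Delta\asymp n$, $M=\lceil\lambda^2\rceil$, and $n\kappa$ larger than a suitable power of $\lambda$. The algorithm then succeeds with probability at least $1-\alpha_n-o(1)$.

## 4. Segmentation of high-dimensional time series

The failure in Theorem 3.5(b) arises from comparing large values of $Q$ with one another. We now use $Q$ only to decide whether an interval contains a change.

**Algorithm (shortest significant intervals).**

1. Form all intervals $(a2^i,(a+3)2^i]\subset(0,n]$ of length at least $L_0$, where $a$ and $i$ are nonnegative integers. There are $O(n)$ of them.
2. Keep those with $Q(s,e)>\xi$.
3. Report a shortest remaining interval and delete every interval that meets it. Repeat until none remains.

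Selection of the shortest interval is due to Baranowski, Chen and Fryzlewicz (2019). Related bottom-up rules and deterministic grids appear in Pilliat, Carpentier and Verzelen (2023) and Kovács et al. (2023). What is new here is that the statistic of WZVS can be used at these scales.

**Assumption 4.1.** The sequence $(X_t)$ is strictly stationary and satisfies Assumption 3.3. If $\tau=0$, it is i.i.d. If $\tau\ge1$, its absolute regularity coefficient satisfies $\beta(\tau+1)\le n^{-10}$, and

$$\|\operatorname{Cov}(X_1+\dots+X_\ell)\|_F\ge A^{-1}\ell\,\|\Sigma\|_F\qquad\text{for all }\ell\ge1.$$

Put $\Lambda=(\tau+1)\log n$.

**Theorem 4.2.** *Let Assumption 4.1 hold and let the mean sequence be arbitrary. There is $C_0=C_0(A)$ with the following property. Take $L_0,\xi\ge\Lambda^{C_0}$ and set*

$$h_j=\big\lceil 2L_0+\Lambda^{C_0}\sqrt\xi/\kappa_j\big\rceil .$$

*For $n\ge n_0(A)$, with probability at least $1-1/n$:*

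1. *every reported interval contains a change;*
2. *every change with $\Delta_j\ge3h_j$ is contained in exactly one reported interval, which has length at most $2h_j$ and contains no other change.*

*In particular, if $\Delta_j\ge3h_j$ for all $j$, exactly $K$ intervals are reported.*

**Remark 4.3.** Under geometric mixing with constants free of $p$, one may take $\tau\asymp\log n$. For the Gaussian VAR(1) models simulated by WZVS, $\tau\asymp\log(np)$ suffices.

With $L_0$ and $\xi$ of order $\Lambda^{C_0}$, a change is found once $\Delta_j$ and $\Delta_j\kappa_j$ exceed a power of $\Lambda$. It is located within $1+1/\kappa_j$ times such a power. When $\tau$ is polylogarithmic, the signal condition is optimal up to logarithms for every $\Sigma$ [Liu, Gao and Samworth (2021)]. The localization rate is optimal up to logarithms when $p=1$ [Wang, Yu and Rinaldo (2020)]. The guarantee for one change does not depend on the number or sizes of the others.

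## 5. Summary and conclusion

WBS-SN is consistent, but its resolution is limited to $n^{5/7}\kappa^{-2/7}$. Maximizing the SN statistic misplaces even a single change by order $(n/\kappa)^{1/2}$. Both losses disappear, up to logarithms, when the same statistic is used to select the shortest significant intervals. No long-run variance estimate or condition on the spectrum is needed for this.

Several questions remain. We have not optimized the powers of $\log n$, and the thresholds in Theorem 4.2 are theoretical ones. We do not claim that the middle term of (3.1) is sharp. Theorem 3.5 also does not cover the version of WBS-SN in which the trimming is proportional to $n$.

---

# Supplement: proofs

All statistics are scale invariant, so we take $\|\Sigma\|_F=1$. We assume that $n$ is large.

We write $a\lesssim b$ if $a\le Cb$, and $a\preceq b$ if $a\le\Lambda^Cb$. Here $C$ depends only on $A$, and never on the constants $C_0$ and $C_1$, which are chosen afterwards. When $\tau=0$ we have $\Lambda=\lambda$. For a triple $(s,b,e)$ put

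$$l=b-s,\qquad r=e-b,\qquad L=e-s,\qquad V=R(s,b)+R(b,e).$$

## S1. Two auxiliary lemmas

Call $(s,b]$ the left set and $(b+\tau,e]$ the right set. For $u$ in the left set, let $\nu_1(u)$ count its elements at distance more than $\tau$ from $u$, and let $n_1=\sum_u\nu_1(u)$. Define $\nu_2$ and $n_2$ in the same way for the right set. Expanding the inner products gives

$$D(s,b,e)=\sum_{u,v}a_{uv}Y_u^TY_v .$$

The array $a$ is symmetric and vanishes when $|u-v|\le\tau$. Its other nonzero entries are

$$a_{uv}=\begin{cases}n_2,&u,v\text{ both left},\\ n_1,&u,v\text{ both right},\\ -\nu_1(u)\nu_2(v),&u\text{ left},\ v\text{ right}.\end{cases}\tag{S.1}$$

Thus $|a_{uv}|\le L^2$ and $\|a\|_F\le L^3$.

We use two standard facts.

- Martingale differences satisfy $\|\sum d_i\|_q^2\le(q-1)\sum\|d_i\|_q^2$ for $q\ge2$ [Rio (2009)].
- The joint law of $m$ successive blocks of $(X_t)$, at mutual distance at least $\tau+1$, is within $m\beta(\tau+1)$ in total variation of the product of their laws [Eberlein (1984)].

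**Lemma S.1.** *Let Assumption 4.1 hold. Fix an array $(a_{uv})_{u,v\le n}$ vanishing for $|u-v|\le\tau$, and vectors $v_1,\dots,v_n$. With probability $1-O(n^{-7})$,*

$$\Big|\sum a_{uv}X_u^TX_v\Big|\preceq\|a\|_F,\qquad \Big|\sum v_u^TX_u\Big|\preceq\Big(\sum\|v_u\|^2\Big)^{1/2}.$$

*Proof.* Split the first sum according to the residues of $u$ and $v$ modulo $2\tau+2$. The union of two residue classes consists of clusters of one or two indices. Indices in the same cluster are within distance $\tau$, and different clusters are at distance at least $\tau+1$. We may take the clusters to be independent, at a cost of $n^{-9}$ in probability.

No term involves just one cluster, and each term has conditional mean zero given either of its clusters. Apply Rio's inequality first in the later cluster and then in the earlier one. The $L^q$ norm of the sum over these two classes is then at most $Cq^{A+1}$ times the Frobenius norm of its coefficients.

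Use Markov's inequality with $q=10\lambda$ and a union bound over the $O(n^2)$ pairs of classes. The Frobenius norms of the parts sum to at most $(2\tau+2)\|a\|_F$, which gives the first bound. The second follows in the same way, with single residue classes and one application of Rio's inequality. ∎

**Lemma S.2.** *Let Assumption 4.1 hold. With probability $1-O(n^{-4})$,*

$$R(s,e)\succeq(e-s)^7$$

*simultaneously for the following intervals:*

- *if $\tau=0$, all intervals of length at least $C\lambda$ that contain at most four changes;*
- *if $\tau\ge1$, all intervals of length at least $\Lambda^C$ that contain no change.*

*Proof.* The argument is a symmetrization of the kind used for anti-concentration of quadratic forms [see Costello, Tao and Vu (2006)]. It rests on the fact that exchanging two blocks does not affect $D(s,t,e)$ when both lie on the same side of $t$.

*Step 1: cells.* Fix an interval of length $L$ and an integer $J\preceq1$, to be chosen in Step 3. Starting from the left, lay out $5J$ blocks of length $\ell=\lfloor(L-\tau)/(5J)\rfloor-\tau$. Leave a gap of $\tau$ indices before each block and after the last one. The remaining indices form one further block. The condition on $L$ ensures that $\ell\ge L/(10J)$ and $\ell\ge2\tau$. Group the $5J$ blocks into $J$ cells of five.

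If $\tau=0$, put $D'(t)=D(s,t,e)$. If $\tau\ge1$, we may assume $\mu=0$ on the interval, and we let $D'(t)$ be $D(s,t,e)$ with the observations in the gaps replaced by zero. The coefficients of $D-D'$ have squared Frobenius norm $O(L^5J\tau)$. By Lemma S.1, with probability $1-O(n^{-6})$,

$$\sum_t\{D(s,t,e)-D'(t)\}^2\preceq L^6.\tag{S.2}$$

In studying $D'$ we may take the blocks to be independent, at a cost of $n^{-9}$.

*Step 2: random exchanges.* At least $J-4$ cells have constant mean. In each such cell $j$, exchange blocks 1 and 5 according to a random sign $\varepsilon_j$. Exchange blocks 2 and 4 according to a second random sign $\varepsilon_j'$. All signs are independent and uniform, so the joint law of the blocks is unchanged.

Let $T_j$ consist of the first $\ell-\tau$ indices of block 3. For $t\in T_j$, the weight $\nu_1$ in (S.1) has one common value on all exchanged blocks to the left of $t$. The same is true of $\nu_2$ on the right. Hence exchanges in other cells leave $D'(t)$ unchanged.

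Let $U_1,\dots,U_5$ be the original block sums in cell $j$, and put

$$\zeta_j=\tfrac14(U_1-U_5)^T(U_2-U_4).$$

By (S.1), the coefficient of $\varepsilon_j\varepsilon_j'$ in $D'(t)$ is $2(n_1+n_2+2\nu_1\nu_2)\zeta_j$, and $n_1+n_2\gtrsim L^2$. Parseval's identity shows that the average of $\sum_{t\in T_j}D'(t)^2$ over the four sign patterns is at least $c\ell L^4\zeta_j^2$. Conditionally on the original blocks, therefore,

$$\sum_{t\in T_j}D'(t)^2\ge c\ell L^4\zeta_j^2\tag{S.3}$$

holds with probability at least $1/4$, independently over $j$.

*Step 3: one cell succeeds.* The $\zeta_j$ are i.i.d., and

$$E\zeta_j^2=\tfrac14\|\operatorname{Cov}(U_1)\|_F^2\ge\ell^2/(4A^2).$$

Let $\pi=P\{|\zeta_j|\ge\ell/(4A)\}$. If $\tau=0$, Rio's inequality gives $\|\zeta_j\|_4\lesssim\ell$. The Paley–Zygmund inequality then gives $\pi\ge\pi_0$ for a constant $\pi_0>0$.

If $\tau\ge1$, Lemma S.1 gives $|\zeta_j|\le\Lambda^C\ell$ outside an event of probability $O(n^{-7})$. Since $\|\zeta_j\|_4\lesssim\ell^2$, that event contributes $O(\ell^4n^{-7/2})=o(\ell^2)$ to $E\zeta_j^2$. It follows that $\pi\ge\pi_0$ with $\pi_0\succeq1$.

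In both cases $\pi_0$ does not depend on $\ell$. Take $J=4+\lceil28\lambda/\pi_0\rceil$. Except with probability $(1-\pi_0/4)^{J-4}\le n^{-7}$, some cell satisfies both (S.3) and $|\zeta_j|\ge\ell/(4A)$. Then

$$\sum_tD'(t)^2\gtrsim L^4\ell^3\succeq L^7 .$$

If $\tau\ge1$, the error (S.2) is negligible by comparison once $L\ge\Lambda^C$ with $C$ large. A union bound over the intervals completes the proof. ∎

## S2. Proof of Theorem 3.2

Let $D^X$ denote $D$ computed from the errors. For $0\le a\le u\le c\le1$ put

$$f_{a,u,c}=(c-u)1_{(a,u]}-(u-a)1_{(u,c]}.$$

The process convergence theorem in the supplement of WZVS, rewritten in this notation, states that under Assumption 3.1

$$n^{-3}D^X(\lfloor na\rfloor,\lfloor nu\rfloor,\lfloor nc\rfloor)\rightsquigarrow\mathcal G(a,u,c)\tag{S.4}$$

in the supremum norm. The limit is a continuous centered Gaussian process with covariance $2\langle f_{a,u,c},f_{a',u',c'}\rangle_{L^2}^2$.

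Let $\delta$ be the jump. Kolmogorov's inequality and $\|\Sigma\|_{op}=o(1)$ give

$$m_n:=\max_{s<e}\Big|\sum_{s<t\le e}\delta^TX_t\Big|=o_P(\sqrt{n\kappa}).$$

The part of $D$ that is linear in the errors is $2\sum(\mu_i-\mu_j)^T(X_{i'}-X_{j'})$. Each pair $(i,j)$ with $\mu_i\ne\mu_j$ contributes at most $4nm_n$ in absolute value. Consequently, uniformly in $b$,

$$\frac{D(0,b,n)}{n^4\kappa}=\phi(b/n)+o_P(1),\qquad\phi(v)=(v\wedge\theta)^2(1-v\vee\theta)^2.\tag{S.5}$$

The function $\phi$ is maximal at $\theta$.

We turn to the denominator. Put $H_0=\sqrt{n/\kappa}$, so that $H_0\to\infty$ and $H_0/n\to0$. Let $b=k+h$ with $h=xH_0\ge0$. Then $R(b,n)$ contains no signal, while

$$E\,D(0,t,b)=\begin{cases}t(t-1)h(h-1)\kappa,&t\le k,\\ k(k-1)(b-t)(b-t-1)\kappa,&k<t<b.\end{cases}$$

At most $nh$ pairs have different means. The linear part of $D(0,t,b)$ is therefore at most $4n^2hm_n=n^3x\,o_P(1)$, uniformly in $t$ and $h$. The case $b<k$ is symmetric.

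Write $W_n(x)=n^{-7}\{R(0,b)+R(b,n)\}$ for $b=k+\lfloor xH_0\rfloor$. The triangle inequality gives, for some $c>0$ and uniformly over admissible $|x|\ge1$,

$$W_n(x)^{1/2}\ge cx^2-o_P(1)|x|-O_P(1).$$

Since $W_n(0)=O_P(1)$, this bound and (S.5) show that $(\hat k-k)/H_0$ is tight.

For bounded $x$, the $o(n)$ terms with $t$ between $k$ and $b$ are negligible. By (S.4), $W_n$ converges weakly, uniformly on compact sets, to

$$W(x)=\int_0^\theta\{\mathcal G(0,u,\theta)+x_+^2u^2\}^2du+\int_\theta^1\{\mathcal G(\theta,u,1)+x_-^2(1-u)^2\}^2du .$$

Almost surely $W$ is positive everywhere. Indeed, $\mathcal G(0,\cdot,\theta)$ is nonzero and vanishes at $\theta$, so it is not a multiple of $u^2$. Hence $Q(0,b,n)/(n\kappa)^2$ converges to $\phi(\theta)^2/W(x)$, and it remains to minimize $W$.

For $u\le v\le\theta$ we have $\langle f_{0,u,\theta},f_{0,v,\theta}\rangle=\theta u(\theta-v)$. Therefore

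$$\operatorname{Var}\int_0^\theta u^2\mathcal G(0,u,\theta)\,du=4\theta^2\int_0^\theta\!\!\int_0^vu^4v^2(\theta-v)^2\,du\,dv=\frac{\theta^{12}}{450}.$$

Write this Gaussian integral as $-\theta^6Z_1/\sqrt{450}$. For $x\ge0$,

$$W(x)-W(0)=\frac{\theta^5x^4}{5}-\frac{2\theta^6Z_1x^2}{\sqrt{450}} .$$

The minimum is $-\theta^7(Z_1)_+^2/90$, attained at $x^2=\theta(Z_1)_+/\sqrt{18}$. For $x\le0$ the same formulas hold with $1-\theta$ and $Z_2$. The variables $Z_1$ and $Z_2$ are independent, because the corresponding functions $f$ have disjoint supports.

The minimizer of $W$ is almost surely unique. The argmax theorem [van der Vaart and Wellner (1996), Theorem 3.2.2] gives the result. ∎

## S3. Proof of Theorem 3.5

### S3.1. Separating signal and noise

For an interval $I=(s,e]$ let $\bar\mu_I$ be the average of $\mu$ over $I$, and put

$$F_I(t)=\sum_{s<i\le t}(\mu_i-\bar\mu_I),\qquad B_I=\max_t\|F_I(t)\|,\qquad S_I=\sum_{i\in I}\|\mu_i-\bar\mu_I\|^2 .$$

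For a triple, the subscripts 1 and 2 refer to its sides $(s,b]$ and $(b,e]$. Set

$$\omega=\bar\mu_1-\bar\mu_2,\qquad g=l^2r^2\|\omega\|^2,\qquad w=r^2S_1+l^2S_2 .$$

For $l,r\ge2$, (S.1) gives

$$E\,D=l(l-1)r(r-1)\|\omega\|^2-r(r-1)S_1-l(l-1)S_2\ \in\ [\,g/4-w,\ g\,].$$

For $v$ in the left side,

$$\sum_ua_{uv}\mu_u=r(r-1)\{(l-1)\omega-(\mu_v-\bar\mu_1)\},$$

and a symmetric formula holds on the right. The squared norms of these vectors sum to at most $L^3(g+w)$. By Lemma S.1, the linear part of $D$ is $\preceq\{L^3(g+w)\}^{1/2}$, and hence at most $(g+w)/8+\lambda^CL^3$. The quadratic part is $\preceq L^3$.

Thus, with probability $1-O(n^{-4})$, all triples with $l,r\ge2$ satisfy

$$D\ge g/8-2w-\lambda^CL^3,\qquad |D|\preceq g+w+L^3.\tag{S.6}$$

When an interval $I$ of length $l$ is split at $t$, we have $g=l^2\|F_I(t)\|^2$ and $w\le l^2S_I$. The terms $D_I(t)$ of its normalizer $R(I)$, for $t$ at distance at least 2 from both ends, therefore satisfy

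$$D_I(t)\ge l^2\{\|F_I(t)\|^2/8-2S_I-\lambda^Cl\},\qquad |D_I(t)|\preceq l^2\{\|F_I(t)\|^2+S_I+l\}.\tag{S.7}$$

From now on we work on the event where (S.6) and Lemma S.2 hold.

### S3.2. Proof of part (a)

Put $N=n/\Delta$ and $\gamma=\Delta\kappa$. The assumptions give

$$\gamma^2\ge\lambda^{7C_0}N^5,\qquad \Delta\ge n^{4/7},\qquad\kappa\le n^{1/2}.\tag{S.8}$$

The changes contained in an interval $I$ cut it into *pieces*. The *depth* of such a change is its distance to the nearer end of $I$.

Since $F_I$ is piecewise linear, its norm is maximal at a change if there is one. Let $\rho_I$ be the length of the longer piece adjacent to that change, and let $\rho_I=|I|$ if there is no change. Then $\rho_I\ge\min(|I|/2,\Delta)$.

**Lemma S.3.** *The following statements hold.*

1. *If $I$ contains a change of depth $h$, then $B_I\ge\min(h,\Delta)\sqrt\kappa/4$.*
2. *For every $I$, $S_I\le B_I^2/200+800\kappa$.*
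3. *Every triple with $L\ge L_0$ satisfies $V\succeq L^7$. If also $L\ge\kappa$, then $V\succeq l^4\rho_1B_1^4+r^4\rho_2B_2^4$.*

*Proof.* The second difference of $F_I$ at the change, with step $h'=\min(h,\Delta)$, has norm at least $h'\sqrt\kappa$. This proves 1.

Suppose $I$ contains $K_I$ changes. Summation by parts gives

$$S_I=-\sum_t(\mu_{t+1}-\mu_t)^TF_I(t)\le2K_I\sqrt\kappa\,B_I .$$

This proves 2 when $K_I\le2$. If $K_I\ge3$, some change has depth at least $\Delta$, so $B_I\ge\Delta\sqrt\kappa/4$. Then $S_I\lesssim B_I^2n/\Delta^2=o(B_I^2)$, and 2 holds again.

For 3, let $I$ have length $l$. If $\rho_I<16$, then $l<32$ and $B_I^2\lesssim\kappa$. Otherwise $\|F_I(t)\|\ge B_I/2$ at $\rho_I/8$ or more admissible values of $t$. At these values, (S.7) and statement 2 give

$$D_I(t)\ge l^2\{B_I^2/50-\lambda^C(\kappa+l)\}.$$

In all cases, therefore,

$$B_I^2\preceq\kappa+l\qquad\text{or}\qquad R(I)\gtrsim l^4\rho_IB_I^4.\tag{S.9}$$

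If $K_I\ge3$, then $B_I^2\ge n\gamma/(16N)$, and (S.8) excludes the first alternative. Hence $R(I)\gtrsim l^4\Delta^3\gamma^2\ge l^7$. If $K_I\le2$ and $l\ge L_0/2$, Lemma S.2 gives $R(I)\succeq l^7$.

Applying these bounds to the longer side of a triple gives $V\succeq L^7$. Finally, if $L\ge\kappa$, the first alternative in (S.9) implies $l^4\rho_IB_I^4\preceq L^7$ for either side. This proves the last assertion. ∎

Let $H=\lambda^{C_1}\sqrt{n/\kappa}$. The constant $C_1$ is fixed in Step 4 below, and $C_0$ is then taken sufficiently large. By (S.8),

$$H/\Delta\le\lambda^{C_1-7C_0/4}.\tag{S.10}$$

The condition on $M$ and a union bound show that, with probability $1-o(1)$, for every $j$ some drawn interval has

$$k_j-s,\ e-k_j\in[\Delta_j/4,\Delta_j/2].\tag{S.11}$$

Assume this event. As in Fryzlewicz (2014), we argue by induction over the segments. Suppose the current segment has its endpoints within $H$ of $k_i$ and $k_{i'}$, where $i<i'$. Call the changes $k_j$ with $i<j<i'$ *pending*.

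Suppose first that some change is pending, and let $\Delta_*$ be the largest $\Delta_j$ among the pending changes. The corresponding interval (S.11) lies in the segment. At $b=k_j$, (S.6) and (S.7) give $D\gtrsim\Delta_*^4\kappa$ and $V\preceq\Delta_*^7$. The triple selected by the algorithm therefore satisfies

$$Q(s,b,e)\succeq\Delta_*^2\kappa^2\ge\gamma^2,\tag{S.12}$$

and its value exceeds $\xi$. We show that its point $b$ is within $H$ of a pending change.

*Step 1: a bound for all triples.* If $l<\Delta$, the left side contains at most one change. Then $\|\mu_b-\bar\mu_1\|\lesssim\sqrt\kappa$ and $B_1\lesssim l\sqrt\kappa$.

If $l\ge\Delta$, the last $\Delta$ indices of the left side include a constant stretch of length at least $\Delta/2$. The mean there is within $4B_1/\Delta$ of $\bar\mu_1$ and within $2\sqrt\kappa$ of $\mu_b$. The same reasoning applies to the right side.

Let $\tilde B_i=B_i$ if side $i$ has length at least $\Delta$, and $\tilde B_i=0$ otherwise. Then (S.6) and Lemma S.3(2) give

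$$|D|\preceq l^2r^2\{\kappa+(\tilde B_1^2+\tilde B_2^2)/\Delta^2\}+L^3 .$$

By Lemma S.3(3),

$$Q\preceq N^5+Ll^4r^4\kappa^2/V .$$

For the selected triple, (S.8) and (S.12) force the second term to dominate. Put $x=\min(l,r)$. Using $V\succeq L^7$ and $lr\le xL$, we obtain

$$V\preceq Ll^4r^4/\Delta_*^2,\qquad x^2\succeq L\Delta_*,\qquad x\succeq\Delta.\tag{S.13}$$

In particular, $L\ge\kappa$.

*Step 2: neither side contains a deep change.* Suppose the left side contains a change of depth at least $\Delta/10$. Lemma S.3 gives $V\succeq l^4\Delta^5\kappa^2$. Together with (S.13), this yields $\gamma^2\preceq N^5$, contradicting (S.8). The right side is treated in the same way.

All changes in either side thus have depth less than $\Delta/10$. Each side consequently has a *main piece* that covers at least half of it and is adjacent to all of its changes. Lemma S.3(3) now gives

$$V\succeq l^5B_1^4+r^5B_2^4.\tag{S.14}$$

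*Step 3: the main pieces have different means.* If they had the same mean, then $\|\omega\|\le4B_1/l+4B_2/r$. By (S.6), Lemma S.3(2) and $\kappa\le L$, this would give

$$|D|\preceq r^2B_1^2+l^2B_2^2+L^3 .$$

From (S.13) and (S.14) we would obtain $Q\preceq(L/x)^5\preceq N^5$, contradicting (S.8) and (S.12).

Hence some change $k_j$ lies between the two main pieces. Either $k_j=b$, or $k_j$ lies in one side with depth $|b-k_j|<\Delta/10$. Its distance from both $s$ and $e$ is at least $x/2$, which exceeds $H$ by (S.10) and (S.13). Thus $k_j$ is pending.

*Step 4: localization.* Every other change lies outside $(s,e)$ or within $\Delta/10$ of one of its ends. Therefore

$$\Delta_*\ge\Delta_j\ge\max(\Delta,\,x-\Delta/5)\ge x/2 .$$

Substituting in (S.13) gives $x\succeq L$ and $V\preceq L^7$. By (S.14), $B_1^2+B_2^2\preceq L$. Lemma S.3(1) then gives

$$|b-k_j|\preceq\sqrt{n/\kappa}.$$

The exponent in this bound does not depend on $C_0$ or $C_1$. Choose $C_1$ so that $|b-k_j|\le H$. Both new segments satisfy the induction hypothesis.

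*Step 5: stopping.* Suppose no change is pending. On any interval of length $L$ in the segment, the mean differs from a constant vector at no more than $\min(2H,L)$ indices, and by at most $2\sqrt\kappa$. By (S.6), $|D|\preceq L^3(1+H\kappa)$. Hence

$$Q\preceq1+\lambda^{2C_1}n\kappa .$$

If $\xi\ge\lambda^{C_0}n\kappa$, the algorithm stops. This proves the first assertion.

For smaller $\xi$, the probability that some drawn interval has an endpoint within $H$ of a change is $O(KMH/n)$. This is at most $KM\lambda^{C_0}(n\kappa)^{-1/2}$. Outside that event, the drawn intervals inside a segment without pending changes contain no change at all. Their statistics coincide with those computed from the errors, so one of them exceeds $\xi$ with probability at most $\alpha_n$. This proves (3.1). ∎

### S3.3. Proof of part (b)

Let $d=\lceil\lambda^{-C_0}\Delta^\circ\rceil\ge\Delta$, and now put $N=n/d$ and $\gamma=d\kappa$. Then

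$$\gamma^2\asymp\lambda^{-7C_0}N^5,\qquad N\ge n^{2\epsilon/7},\qquad\gamma\ge N^2,\qquad d^3\ge n.\tag{S.15}$$

Let $c=\lfloor n/2\rfloor$, and choose any $\delta$ with $\|\delta\|^2=\kappa$. Define

$$\mu_{c+u}=\begin{cases}-\delta,&u\le-2d,\\-2\delta,&-2d<u\le-d,\\0,&-d<u\le d,\\2\delta,&d<u\le2d,\\\delta,&u>2d.\end{cases}$$

This mean belongs to $\mathcal M(\Delta,\kappa)$. Its changes are at $c\pm d$ and $c\pm2d$.

*Step 1: the statistic is large at $c$.* Take $b=c$ and $l,r\ge n/\lambda$. The averages of the two sides are exactly $-\delta$ and $\delta$. On either side, $F_I$ vanishes except at fewer than $2d$ indices, $B_I=d\sqrt\kappa$, and $S_I=2d\kappa$. By (S.6), (S.7) and (S.15),

$$D\succeq n^4\kappa,\qquad V\preceq n^4(d^5\kappa^2+nd^2\kappa^2+n^3)\preceq n^4d^5\kappa^2 .$$

Hence

$$Q(s,c,e)\succeq N^5.\tag{S.16}$$

*Step 2: it is smaller near every change.* Let $L\ge L_0$, and let $b$ be within $d/4$ of a change. By symmetry we may assume $3d/4\le b-c\le9d/4$. Inequality (S.6) and Lemma S.2 give

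$$Q\preceq1+Ll^4r^4\kappa^2/V,\qquad V\succeq L^7.\tag{S.17}$$

If $l<10d$, it follows that $Q\preceq\gamma^2$.

Suppose $l\ge10d$, and let $I=(s,b]$. The sequence $\mu_i+\delta$ vanishes on the first half of $I$. Its sum over $I$ has norm at least $3d\sqrt\kappa/4$. Thus $\|F_I(t)\|\gtrsim d\sqrt\kappa$ for $l/4\le t-s\le l/2$.

Moreover, $S_I\lesssim d\kappa$ and $d^2\kappa\ge Nn$, so the first term in the lower bound (S.7) dominates. This gives $V\gtrsim l^5d^4\kappa^2$. Substitute both lower bounds for $V$ in (S.17), and bound the minimum by a geometric mean with weights $4/5$ and $1/5$:

$$Q\preceq1+\min\Big(\frac{L^5}{ld^4},\frac{l^4\kappa^2}{L^2}\Big)\le1+N^{18/5}\gamma^{2/5}\lesssim N^{23/5}.$$

In both cases $Q\preceq\gamma^2+N^{23/5}$. For $C_0$ large, (S.15) shows that this is strictly smaller than the lower bound in (S.16).

*Step 3: the random intervals.* If no drawn interval meets $(c-3d,c+3d]$, no reported point can lie within $d/4$ of a change.

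Otherwise consider the first drawn interval that meets this window. A single draw meets the window with probability bounded away from zero. It has an endpoint within $n/\lambda$ of $c$ with probability $O(1/\lambda)$. With conditional probability $1-O(1/\lambda)$, the interval therefore satisfies (S.16).

In that case the maximizing point in the first round of WBS-SN is farther than $d/4$ from every change. The algorithm either reports this point or stops with no output. ∎

## S4. Proof of Theorem 4.2

Work on the event of Lemma S.2. Assume also the bounds of Lemma S.1 for the quadratic forms of all triples and for one linear form per change, specified below. These events hold together with probability at least $1-1/n$.

Suppose an interval of length $L\ge L_0$ contains no change. For every $b$ we have $|D|\preceq L^3$. Lemma S.2, applied to the longer side, gives $V\succeq L^7$. Thus $Q(s,e)\preceq1$, and $Q(s,e)\le\xi$ when $C_0$ is large. This proves the first assertion.

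Now let $\Delta_j\ge3h_j$, and write $h=h_j$. Choose $i$ with $2^i\le h/2<2^{i+1}$. There is a grid interval $I_j=(s,e]$ of length $3\cdot2^i$ whose middle third includes $k_j$. Then

$$k_j-s,\ e-k_j\in(h/4,h].$$

This interval has length at least $L_0$ and contains no other change.

At $b=k_j$, the signal part of $D$ is $n_1n_2\kappa_j\gtrsim h^4\kappa_j$. The linear part has $O(h)$ coefficient vectors, each of norm $O(h^3\sqrt{\kappa_j})$. By Lemma S.1 it is $\preceq h^{7/2}\sqrt{\kappa_j}$, and the quadratic part is $\preceq h^3$. Since $h\kappa_j\ge\Lambda^{C_0}$, we obtain $D\gtrsim h^4\kappa_j$.

Neither side contains a change, so $V\preceq h^7$. Consequently

$$Q(s,e)\succeq h^2\kappa_j^2\ge\Lambda^{2C_0}\xi ,$$

and $I_j$ is kept in step 2 of the algorithm.

The interval $I_j$ is eventually deleted by a reported interval that meets it and is no longer than it. That reported interval has length at most $2h$ and lies in $(k_j-3h,k_j+3h]$. By the first assertion it contains a change, which can only be $k_j$. Reported intervals are disjoint, so no other reported interval contains $k_j$. ∎
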